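\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\def\Unif{\operatorname{Unif}}
\def\Var{\operatorname{Var}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On uniform butterfly permutations: short proofs of the power-law bounds and the cycle limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nonsimple butterfly permutations of length $N=m^n$ are built from nested cyclic shifts of $m$ blocks. For $m=2$ they arise from Gaussian elimination with partial pivoting, and for prime $m$ they form a Sylow subgroup of $S_N$. Peca-Medlin and Zhong proved two main theorems about a uniform such permutation, and we give a short, self-contained proof of each. The first states that for every $m\ge2$ the expected length of the longest increasing subsequence lies between $N^{\alpha_m}$ and $N^{\beta_m}$, where $\frac12<\alpha_m<\beta_m<1$ and $\alpha_m\to1$. One use of the Cauchy--Schwarz inequality proves the upper bound for all $m$ at once, with $\beta_m=(1+\alpha_m)/2$. Two brief supplements recover the original explicit upper exponents for $m\ge3$, and lower the binary one from about $0.833$ to $\log_2\frac{1+\sqrt5}2\approx0.694$. The second theorem states that for prime $m=p$ the number of cycles divided by $(2-1/p)^n$ converges in distribution to a positive random variable, whose law is determined by an explicit recursion for its moments. We deduce this from a tangent line inequality for the moment generating function of a gamma law.
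\end{abstract}

\tableofcontents

\section{Introduction}

When Gaussian elimination with partial pivoting (GEPP) factors a matrix as $PA=LU$, the row swaps are recorded in a permutation. A random input therefore produces a random permutation, and the number of swaps equals the order of the matrix minus the number of cycles of that permutation \cite{P24}. For scalar butterfly matrices of order $2^n$ with independent uniform angles, the output is uniform on a 2-Sylow subgroup of $S_{2^n}$ \cite{PZ24,GPZ26}. The elements of this group, and of its analogue with $m$ blocks in place of two, are the nonsimple butterfly permutations.

Peca-Medlin and Zhong \cite{PZ24} studied two statistics of these permutations: the length $L(\sigma)$ of the longest increasing subsequence (LIS) and the number of cycles $C(\sigma)$. For a uniform element of $S_N$, these have orders $N^{1/2}$ and $\log N$. The main theorems of \cite{PZ24} show that a uniform butterfly permutation behaves differently on both counts. The purpose of this paper is to prove these two theorems more simply. Earlier work on each statistic is discussed at the start of the corresponding section.

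\subsection{Overview of results}

Section~\ref{sec:butterfly} defines the group $B_n^{(m)}$ of nonsimple butterfly permutations of length $N=m^n$. Throughout, $\sigma_n$ is uniform on this group.

Section~\ref{sec:lis} concerns the LIS. Theorem~\ref{thm:lis} proves the power-law bounds of \cite[Theorem 8]{PZ24} in the form
\[
N^{\alpha_m}\le \E L(\sigma_n)\le N^{(1+\alpha_m)/2}\qquad(m\ge2),
\]
with the same lower exponent $\alpha_m$ as in that paper. The difficulty lies in the upper bound. The proof in \cite{PZ24} follows the mean and variance together and must first show that $\Var L(\sigma_n)\le(\E L(\sigma_n))^2$. This is done by one argument for $m=2$ and another for $m\ge3$, which ends in numerical checks for $m=3,4,5$ and an estimate for $m\ge6$. We follow the second moment alone. It satisfies a closed linear inequality, so there is no variance estimate and there are no cases.

The theorem in \cite{PZ24} asserts the existence of an upper exponent below 1, and its proof supplies explicit values. Our exponent $(1+\alpha_m)/2$ is smaller than those values for $m=2,3$, but not for every $m$. So that nothing is lost, Section~\ref{sec:sharper} recovers those values for all $m\ge3$ in a few more lines. It also proves $\E L(\sigma_n)\le\big(\frac{1+\sqrt5}2\big)^n$ for $m=2$.

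Section~\ref{sec:cycles} concerns the number of cycles when $m=p$ is prime. Theorem~\ref{thm:cycles} proves the limit theorem of \cite[Theorems 10 and 11]{PZ24}, including the moment recursion, uniqueness, positivity and full support. The known recursion for the number of cycles makes the moment generating functions increase with $n$, and we bound them all by one explicit function. This replaces the moment estimates of \cite{PZ24} and needs no limit theory of martingales or branching processes.

\subsection{Notation and preliminaries}

We write $[k]=\{1,\ldots,k\}$ and $N=m^n$, with $m\ge2$ and $n\ge0$. The letter $p$ denotes a prime, and $X\sim Y$ means equality in distribution. No result of \cite{PZ24} is assumed. We quote two textbook facts, both used only in Section~\ref{sec:cycles}.
\begin{enumerate}
\item[(F1)] If $\E e^{zZ_n}$ is finite and converges to a finite limit $M(z)$ for every real $z$, then $Z_n$ converges in distribution to a random variable $Z$ with $\E e^{zZ}=M(z)$ \cite[Theorem 3]{Curtiss}.
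\item[(F2)] If $\E e^{zZ}$ is finite for every real $z$, then it equals $\sum_{k\ge0}\E[Z^k]z^k/k!$, and no other law has the same moments as $Z$ \cite[Section 21 and Theorem 30.1]{Billingsley}.
\end{enumerate}

\section{Butterfly permutations}\label{sec:butterfly}

Let $\tau$ be the cycle $(1\ 2\ \cdots\ m)$, and let $B_0^{(m)}=S_1$. Identify $[mN]$ with $[m]\times[N]$ in lexicographic order, and call $\{i\}\times[N]$ the $i$th block. Then $B_{n+1}^{(m)}$ consists of the permutations
\begin{equation}\label{eq:block}
\sigma(i,x)=\big(\tau^{-k}(i),\,\sigma^{(i)}(x)\big),\qquad k\in[m],\quad \sigma^{(1)},\ldots,\sigma^{(m)}\in B_n^{(m)}.
\end{equation}
In the notation of \cite{PZ24}, this is $\sigma=(\tau^{-k}\otimes1_N)\bigoplus_i\sigma^{(i)}$. By induction these sets are closed under composition, so they are groups.

Different data in \eqref{eq:block} give different permutations. Hence a uniform element of $B_{n+1}^{(m)}$ is obtained by choosing $k,\sigma^{(1)},\ldots,\sigma^{(m)}$ independently and uniformly. It also follows that $|B_n^{(m)}|=m^{(m^n-1)/(m-1)}$. For $m=p$, this is the largest power of $p$ dividing $(p^n)!$, so $B_n^{(p)}$ is a $p$-Sylow subgroup of $S_{p^n}$.

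\section{Longest increasing subsequence}\label{sec:lis}

For a permutation $\sigma$, let $L(\sigma)$ be the largest size of a set on which $\sigma$ is increasing. For uniform elements of $S_N$, the leading term $2\sqrt N$ and the Tracy--Widom fluctuations are classical; see \cite{BDJ99,Romik}. Chatterjee and Diaconis \cite{CD24} treated a single wreath product of symmetric groups. For permutations sampled from Brownian separable permutons, Borga, Da Silva and Gwynne \cite{BDG24} proved power-law bounds with exponents strictly between $\frac12$ and $1$.

For uniform nonsimple butterfly permutations, the only earlier power-law bounds we know of are those of \cite{PZ24}. The recursion and the lower bound below come from that paper, and we include their proofs. The new step is inequality \eqref{eq:key}.

\subsection{Power-law bounds}

Let $X_n=L(\sigma_n)$ for $\sigma_n\sim\Unif(B_n^{(m)})$, so that $X_0=1$.

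\begin{proposition}\label{prop:lisrec}
Let $X_n^{(1)},\ldots,X_n^{(m)}$ be independent copies of $X_n$, and let $K\sim\Unif([m])$ be independent of them. Then
\[
X_{n+1}\sim\max(U,V),\qquad\text{where}\quad U=\sum_{i\le K}X_n^{(i)},\quad V=\sum_{i>K}X_n^{(i)}.
\]
\end{proposition}

\begin{proof}
The permutation \eqref{eq:block} sends the first $k$ blocks, in order, onto the last $k$ blocks. It sends the remaining blocks, in order, onto the first $m-k$. An increasing subsequence therefore stays within one of these two runs of blocks. Within a run, increasing subsequences of the separate blocks can be concatenated.
\end{proof}

Let $J=\max(K,m-K)$ be the number of blocks in the longer run, and put
\[
\mu_m=\E J=\frac m2+\frac1m\sum_{k=1}^m\Big|k-\frac m2\Big|=\frac{3m^2+r_m}{4m},
\]
where $r_m\in\{0,1\}$ is the remainder of $m$ modulo 2.

\begin{theorem}\label{thm:lis}
Let $m\ge2$ and $\sigma_n\sim\Unif(B_n^{(m)})$. Set $\alpha_m=\log_m\mu_m$ and $\beta_m=(1+\alpha_m)/2$. Then for all $n\ge0$,
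\[
N^{\alpha_m}\le\E L(\sigma_n)\le\big(\E[L(\sigma_n)^2]\big)^{1/2}\le N^{\beta_m}.
\]
Moreover, $\frac12<\alpha_m<\beta_m<1$ and $1-\alpha_m\le\ln(4/3)/\ln m$. In particular, $\alpha_m=1-o_m(1)$.
\end{theorem}

\begin{proof}
The maximum of $U$ and $V$ is at least the sum over the longer run, which has $J$ terms. Since $K$ is independent of the summands,
\begin{equation}\label{eq:lower}
\E X_{n+1}\ge\mu_m\,\E X_n.
\end{equation}
Each of $U$ and $V$ has at most $J$ terms, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\max(U,V)^2\le J\sum_{i=1}^m\big(X_n^{(i)}\big)^2,
\qquad\text{and hence}\qquad
\E X_{n+1}^2\le m\mu_m\,\E X_n^2.
\end{equation}
Iterating from $X_0=1$ yields $\E X_n\ge\mu_m^n=N^{\alpha_m}$ and $(\E X_n)^2\le\E X_n^2\le(m\mu_m)^n=N^{2\beta_m}$. The claims about the exponents follow from $\sqrt m<\frac34m\le\mu_m<m$.
\end{proof}

\begin{remark}
The cyclic form of the block permutation is not essential. Replace $\tau^{-k}$ in \eqref{eq:block} by a random $\pi\in S_m$ with any fixed law, independent of the blocks. A set of blocks can carry an increasing subsequence exactly when $\pi$ is increasing on it, so the same proof applies with $J=L(\pi)$. For the resulting permutation of length $m^n$, the expected LIS lies between $\mu^n$ and $(m\mu)^{n/2}$, where $\mu=\E L(\pi)$. The upper exponent is below 1 unless $\pi$ is almost surely the identity.
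\end{remark}

\subsection{Sharper upper exponents}\label{sec:sharper}

Theorem~\ref{thm:lis} does not depend on this subsection, whose purpose is to match or improve the explicit constants of \cite{PZ24}. For $m=2,3,5$, our $\beta_m$ is approximately $0.792$, $0.886$, $0.915$, while the best values there are $0.833$, $0.893$, $0.897$.

\subsubsection{\texorpdfstring{{\boldmath$m=2$}}{m=2}}

In the binary case we can average over $K$ before bounding the quadratic form.

\begin{proposition}\label{prop:golden}
Let $\sigma_n\sim\Unif(B_n^{(2)})$ and $\varphi=(1+\sqrt5)/2$. Then $\E[L(\sigma_n)^2]\le\varphi^{2n}$, and so $\E L(\sigma_n)\le N^{\log_2\varphi}$.
\end{proposition}

\begin{proof}
Since $\varphi^2-1=\varphi$ and $\varphi^2-2=\varphi^{-1}$, we have
\[
\varphi^2(x^2+y^2)-(x+y)^2-x^2=\varphi^{-1}(x-\varphi y)^2\ge0.
\]
Take $x$ and $y$ to be the larger and the smaller of $X_n^{(1)},X_n^{(2)}$. By Proposition~\ref{prop:lisrec},
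\[
\E X_{n+1}^2=\tfrac12\,\E\big[(x+y)^2+x^2\big]\le\tfrac12\varphi^2\,\E[x^2+y^2]=\varphi^2\,\E X_n^2.\qedhere
\]
\end{proof}

Here $\log_2\varphi\approx0.694$. For comparison, a regression in \cite{PZ24} on exact values for $n\le15$ suggests that the true exponent is about $0.682$. We do not determine it.

\subsubsection{General \texorpdfstring{{\boldmath$m$}}{m}}

The constants of \cite{PZ24} for $m\ge3$ use the variance bound \cite[Lemma 1]{PZ24}. We obtain that bound from $\max(U,V)^2\le U^2+V^2$, and then finish as in that paper. A similar induction on a normalized second moment is used for random series-parallel graphs in \cite{DHLZ26}.

\begin{proposition}\label{prop:explicit}
Let $m\ge3$. Then $\Var X_n\le(\E X_n)^2$ and $\E X_n\le\rho_m^n$ for all $n\ge0$, where
\[
\rho_m=\frac{m+1}2+\frac1{2m}\sum_{k=1}^{m-1}\sqrt{m+(m-2k)^2}.
\]
\end{proposition}

\begin{proof}
Write $a_n=\E X_n$ and $v_n=\Var X_n$, so that $v_0=0$. If $v_n\le a_n^2$, then
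\[
\E X_{n+1}^2\le\E[U^2+V^2]=mv_n+\E\big[K^2+(m-K)^2\big]a_n^2\le\Big(m+\frac{2m^2+1}3\Big)a_n^2\le\frac98m^2a_n^2\le2a_{n+1}^2.
\]
The second to last step is $11m^2\ge24m+8$, which holds for $m\ge3$. The last step is \eqref{eq:lower} with $\mu_m\ge\frac34m$. Thus $v_n\le a_n^2$ for all $n$.

Given $K=k$, the difference $U-V$ has second moment $mv_n+(m-2k)^2a_n^2$. Since $2\max(U,V)=U+V+|U-V|$, we get
\[
\E[\max(U,V)\mid K=k]\le\frac{a_n}2\Big(m+\sqrt{m+(m-2k)^2}\Big).
\]
Use this for $k<m$ and the exact value $ma_n$ for $k=m$. Averaging gives $a_{n+1}\le\rho_ma_n$.
\end{proof}

\section{Number of cycles}\label{sec:cycles}

Let $C(\sigma)$ be the number of orbits of $\sigma$, and take $m=p$ prime. Ab\'ert and Vir\'ag \cite{AV05} showed that the orbits of a uniform element of an iterated wreath product form a Galton--Watson tree; see also Evans \cite{Evans}. The limit theorem for $C(\sigma_n)$ was proved in \cite{PZ24} by the method of moments, using polynomial formulas for all moments and Carleman's criterion. The sequel \cite{PZ26} obtains the limit from the Galton--Watson martingale. Using classical branching process theory, it also gives almost sure convergence, a density, local limits and tail asymptotics, none of which we address.

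The recursion in Proposition~\ref{prop:cyclerec} is thus known, and the functional equation \eqref{eq:functional} is the classical one for a Galton--Watson limit \cite{Harris,AN72}. Comparing a generating function with one that iterates explicitly is also an old idea; see \cite{Agresti}, and see \cite{FJ} for general exponential bounds when the offspring law is bounded. Our contribution here is the short route through Lemma~\ref{lem:gamma}, where one inequality gives convergence, moment uniqueness and positivity together.

\subsection{Moment generating functions}

For $\sigma_n\sim\Unif(B_n^{(p)})$, set
\[
\lambda=2-\frac1p,\qquad W_n=\lambda^{-n}C(\sigma_n),\qquad M_n(z)=\E e^{zW_n},\qquad f(s)=\Big(1-\frac1p\Big)s+\frac1ps^p.
\]
The function $f$ is increasing on $[0,\infty)$.

\begin{proposition}\label{prop:cyclerec}
For all real $z$ and all $n\ge0$, we have $M_0(z)=e^z$ and $M_{n+1}(\lambda z)=f(M_n(z))$.
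\end{proposition}

\begin{proof}
Let $\sigma$ be as in \eqref{eq:block}, with independent uniform data. If $k=p$, which has probability $1/p$, then $\sigma$ preserves each block and $C(\sigma)=\sum_iC(\sigma^{(i)})$.

Otherwise $\tau^{-k}$ is a $p$-cycle, because $p$ is prime. Every orbit of $\sigma$ then visits the first block once every $p$ steps. So $C(\sigma)$ is the number of orbits of $\sigma^p$ on that block. There $\sigma^p$ acts as the product of $\sigma^{(1)},\ldots,\sigma^{(p)}$, in an order determined by $k$, and this product is uniform on the group $B_n^{(p)}$.

Hence $\E s^{C(\sigma_{n+1})}=f(\E s^{C(\sigma_n)})$ for $s>0$. Take $s=e^{z/\lambda^n}$.
\end{proof}

Our comparison function is
\[
g(z)=\big(1-(p-1)z\big)^{-1/(p-1)},\qquad z<\frac1{p-1}.
\]
It is the moment generating function of a gamma law with mean one. This law is the classical limit for the continuous-time process in which each particle splits into $p$ (the Yule process when $p=2$). That explains the choice, but is not used below.

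\begin{lemma}\label{lem:gamma}
For every real $z$, the sequence $M_n(z)$ is nondecreasing in $n$. For $z<1/(p-1)$, it is bounded above by $g(z)$.
\end{lemma}

\begin{proof}
Since $C(\sigma_1)$ equals $p$ with probability $1/p$ and 1 otherwise, $\E W_1=1$. Jensen's inequality gives $M_1\ge M_0$. As $f$ is increasing, Proposition~\ref{prop:cyclerec} then gives $M_{n+1}\ge M_n$ for all $n$.

Let $z<1/(p-1)$ and $w=z/\lambda$, so that also $w<1/(p-1)$. The function $g$ is convex, with $g'=g^p$ and $(p-1)w\,g(w)^p=g(w)^p-g(w)$. It lies above its tangent line at $w$, and $\lambda-1=(p-1)/p$, so
\begin{equation}\label{eq:tangent}
g(z)\ge g(w)+(\lambda-1)w\,g'(w)=g(w)+\frac{g(w)^p-g(w)}p=f(g(w)).
\end{equation}
Now $M_0\le g$ because $1-u\le e^{-u}$. If $M_n\le g$, then $M_{n+1}(z)=f(M_n(w))\le f(g(w))\le g(z)$ by \eqref{eq:tangent}.
\end{proof}

\subsection{The limit theorem}

\begin{theorem}\label{thm:cycles}
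Let $p$ be prime, and let $\sigma_n$ be uniform on $B_n^{(p)}$ or on any other $p$-Sylow subgroup of $S_{p^n}$. Then $\lambda^{-n}C(\sigma_n)$ converges in distribution to a random variable $W$ with the following properties.
\begin{enumerate}
\item[(i)] $\E e^{zW}$ is finite for all real $z$, and the law of $W$ is determined by its moments.
\item[(ii)] The moments $m_k=\E W^k$ satisfy $m_0=m_1=1$ and, for $k\ge2$,
\[
m_k=\frac1{p(\lambda^k-\lambda)}\sum_{\substack{i_1+\cdots+i_p=k\\0\le i_1,\ldots,i_p<k}}\binom{k}{i_1,\ldots,i_p}\prod_{\ell=1}^pm_{i_\ell}.
\]
\item[(iii)] $W>0$ almost surely, and every nonempty open subinterval of $(0,\infty)$ has positive probability.
\end{enumerate}
\end{theorem}

Since $1/p=(\lambda-1)/(p-1)$, the recursion in (ii) is the one in \cite{PZ24}.

\begin{proof}
All $p$-Sylow subgroups are conjugate and $C$ is invariant under conjugation, so we may work with $B_n^{(p)}$.

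By Lemma~\ref{lem:gamma}, $M_n$ increases to a limit $M$ with $e^z\le M(z)\le g(z)$ for $z<1/(p-1)$. By Proposition~\ref{prop:cyclerec}, if $M$ is finite at $z$, then it is finite at $\lambda z$ and
\begin{equation}\label{eq:functional}
M(\lambda z)=\Big(1-\frac1p\Big)M(z)+\frac1pM(z)^p.
\end{equation}
Since $\lambda>1$, it follows that $M$ is finite on all of $\mathbb R$. Now (F1) gives convergence in distribution to some $W\ge0$ with $\E e^{zW}=M(z)$, and (F2) gives (i).

Both $e^z$ and $g(z)$ have value 1 and derivative 1 at the origin, so $m_1=M'(0)=1$. For $k\ge2$, compare the coefficients of $z^k/k!$ in \eqref{eq:functional}. On the right, the terms containing $m_k$ add up to $(1-\frac1p)m_k+m_k=\lambda m_k$. Moving them to the left gives (ii).

For (iii), note first that $\P(W=0)\le M(z)\le g(z)\to0$ as $z\to-\infty$. Let $S$ be the closed support of $W$, and fix $x\in S$ with $x>0$. By \eqref{eq:functional} and (F2), the law of $W$ is a mixture, with positive weights, of the laws of $W/\lambda$ and of a sum of $p$ independent copies of $W/\lambda$. The first component shows that $x/\lambda^n\in S$ for all $n$, so $0\in S$. The second shows that $(x_1+\cdots+x_p)/\lambda\in S$ whenever $x_1,\ldots,x_p\in S$. Every integer in $[0,p^{n+1}]$ is a sum of $p$ integers in $[0,p^n]$, so induction on $n$ gives
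\[
jx/\lambda^n\in S\qquad\text{for } j=0,1,\ldots,p^n.
\]
Since $1<\lambda<p$, these points are dense in $[0,\infty)$. Hence $S=[0,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV05}
M.~Ab\'ert and B.~Vir\'ag.
\newblock Dimension and randomness in groups acting on rooted trees.
\newblock {\em J. Amer. Math. Soc.}, 18(1):157--192, 2005.

\bibitem{Agresti}
A.~Agresti.
\newblock Bounds on the extinction time distribution of a branching process.
\newblock {\em Adv. Appl. Probab.}, 6(2):322--335, 1974.

\bibitem{AN72}
K.~B. Athreya and P.~E. Ney.
\newblock {\em Branching Processes}.
\newblock Springer, 1972.

\bibitem{BDJ99}
J.~Baik, P.~Deift, and K.~Johansson.
\newblock On the distribution of the length of the longest increasing subsequence of random permutations.
\newblock {\em J. Amer. Math. Soc.}, 12(4):1119--1178, 1999.

\bibitem{Billingsley}
P.~Billingsley.
\newblock {\em Probability and Measure}.
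\newblock Wiley, third edition, 1995.

\bibitem{BDG24}
J.~Borga, W.~Da~Silva, and E.~Gwynne.
\newblock Power-law bounds for increasing subsequences in Brownian separable permutons and homogeneous sets in Brownian cographons.
\newblock {\em Adv. Math.}, 439:109480, 2024.

\bibitem{CD24}
S.~Chatterjee and P.~Diaconis.
\newblock A Vershik--Kerov theorem for wreath products.
\newblock arXiv:2408.04364.

\bibitem{Curtiss}
J.~H. Curtiss.
\newblock A note on the theory of moment generating functions.
\newblock {\em Ann. Math. Statist.}, 13(4):430--433, 1942.

\bibitem{DHLZ26}
R.~Ding, Z.~He, Y.~Liang, and Y.~Zheng.
\newblock Distance and resistance on random series-parallel graphs: logarithmic speeds and near-critical asymptotics.
\newblock arXiv:2609.23802.

\bibitem{Evans}
S.~N. Evans.
\newblock Eigenvalues of random wreath products.
\newblock {\em Electron. J. Probab.}, 7, paper no.~9, 2002.

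\bibitem{FJ}
J.~Fernley and E.~Jacob.
\newblock A universal right tail upper bound for supercritical Galton--Watson processes with bounded offspring.
\newblock arXiv:2307.07241.

\bibitem{GPZ26}
K.~Gunawan, J.~Peca-Medlin, and C.~Zhong.
\newblock Random permutations using GEPP.
\newblock arXiv:2610.10481.

\bibitem{Harris}
T.~E. Harris.
\newblock Branching processes.
\newblock {\em Ann. Math. Statist.}, 19(4):474--494, 1948.

\bibitem{P24}
J.~Peca-Medlin.
\newblock Distribution of the number of pivots needed using Gaussian elimination with partial pivoting on random matrices.
\newblock {\em Ann. Appl. Probab.}, 34(2):2294--2325, 2024.

\bibitem{PZ24}
J.~Peca-Medlin and C.~Zhong.
\newblock On the longest increasing subsequence and number of cycles of butterfly permutations.
\newblock arXiv:2410.20952.

\bibitem{PZ26}
J.~Peca-Medlin and C.~Zhong.
\newblock Cycle statistics of butterfly permutations.
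\newblock arXiv:2612.49419.

\bibitem{Romik}
D.~Romik.
\newblock {\em The Surprising Mathematics of Longest Increasing Subsequences}.
\newblock Cambridge University Press, 2015.

\end{thebibliography}

\end{document}
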